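# No Free Lattice Gain: A Sharp Error Bound for Rounding in Non-Orthogonal Bases, with Applications to RaBitQ

Claude

*Autonomous unpublished manuscript*

## Abstract

RaBitQ and its multi-bit extension estimate distances between high-dimensional vectors from inner products of short integer vectors. The integers are coordinates in an orthonormal basis, but the fast computation never uses this fact. Any other matrix could serve at the same scanning cost and would replace the cubic grid with an arbitrary lattice. Since good lattices have about 30% less squared error at equal density, we ask whether this gain is available for free. We show that it is not. Our main tool is a sharp inequality: the mean squared distance from a random point to a lattice is at least $\frac1{12}\sum_i\|\mathbf w_i\|^{-2}$ for every basis $(\mathbf w_i)$ of the dual lattice, with equality only when the basis is orthogonal. It follows that (1) as the dimensionality and the bit width grow, no square matrix improves the variance of multi-bit RaBitQ by a constant factor, even with exhaustive encoding, and (2) jointly rounding the coordinates of the query saves at most the fraction of a stored bit's second moment that the other bits predict linearly. For weakly correlated bits, the second bound is attained to first order.

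## 1 Introduction

Approximate nearest neighbor (ANN) search spends much of its time estimating distances from compressed vectors. RaBitQ [1] quantizes a data vector to a vertex of a randomly rotated hypercube and rounds the query to a uniform grid. An estimate then costs one inner product of integer vectors. The extension in [2] keeps this computation and gives the data vector $B$ bits per dimension.

Both methods use a cubic grid, which is a poor quantizer. At equal density, the best high-dimensional lattices have only $12/(2\pi e)\approx0.70$ times its squared error [3, 4]. RaBitQ appears able to collect this gain without changing its scan, because $\langle A\mathbf x,\mathbf q\rangle=\langle\mathbf x,A^\top\mathbf q\rangle$ for every matrix $A$. The query is multiplied by a dense matrix anyway, and the harder search for the code $\mathbf x$ takes place in the index phase. This raises the question studied here.

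> *Does RaBitQ lose accuracy by using an orthogonal matrix and rounding each coordinate separately?*

Two effects compete. A skewed basis lets the rounding errors of different coordinates cancel. At equal density, it also spreads each coordinate over a wider range, which must still fit in $B$ bits. The classical volume bound [5, 6] cannot decide between them, since it is already 30% below the truth for the cubic grid. Nor does an expansion around the orthogonal case settle the matter: the two effects cancel exactly to second order.

In this paper, we prove that the cancellation never outweighs the spreading. Table 1 compares the new bound with the volume bound.

**Table 1: Lower bounds on the mean squared distance to a lattice whose dual basis has Gram matrix $K$. Neither bound implies the other.**

| | New bound | Volume bound |
|---|---|---|
| Value | $\frac1{12}\sum_i 1/K_{ii}$ | $\frac{D}{2\pi e}(\det K)^{-1/D}$ |
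| Guarantee for unit dual vectors | $D/12$ | $D/17.08$ |
| For orthogonal bases | Exact | At least 29% too small |

Our contributions are as follows.

1. We prove the new bound in every dimension and determine its equality case. It yields a sharp transference inequality between the second moment of a lattice and the successive minima of its dual.
2. We determine the best variance of $B$-bit RaBitQ over all $D\times D$ matrices, with no assumption on their conditioning. As $B,D\to\infty$ with $B\le(\ln D)^2$, the variance factor is $(\frac23+o(1))\,4^{-B}\ln\min(D,4^B)$, and orthogonal matrices attain it.
3. We bound the gain of every rule that rounds the query with knowledge of the stored codes. For weakly correlated bits, we give a matching rule, which gains twice as much as sequential error feedback.

Section 2 defines the codes. Section 3 presents the inequality, and Section 4 applies it to RaBitQ. Section 5 discusses related work and Section 6 concludes. The proofs are in the appendix.

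## 2 RaBitQ and Lattice Quantization

**RaBitQ with a General Matrix.** Let $N=2^B$ and let
$$\mathcal G=\{-\tfrac{N-1}2,-\tfrac{N-3}2,\dots,\tfrac{N-1}2\}^D .$$
For a nonzero $A\in\mathbb R^{D\times D}$ and a uniformly random orthogonal matrix $P$, the codebook consists of the vectors $PA\mathbf x/\|A\mathbf x\|$ with $\mathbf x\in\mathcal G$ and $A\mathbf x\ne0$. The choice $A=I$ gives the codebook of [1] for $B=1$ and that of [2] for larger $B$.

Let $\mathbf o$ and $\mathbf q$ be unit data and query vectors. Let $\bar{\mathbf o}$ be the codeword nearest to $\mathbf o$, let $\bar{\mathbf x}$ be its code, and let $\theta$ be the angle between $\mathbf o$ and $\bar{\mathbf o}$. The estimator of $\langle\mathbf o,\mathbf q\rangle$ is
$$\frac{\langle\bar{\mathbf o},\mathbf q\rangle}{\langle\bar{\mathbf o},\mathbf o\rangle}=\frac{\langle\bar{\mathbf x},A^\top P^{-1}\mathbf q\rangle}{\langle\bar{\mathbf x},A^\top P^{-1}\mathbf o\rangle}.$$
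The denominator is stored, so the work per data vector is the same for every $A$.

Given $P^{-1}\mathbf o$, the component of $\bar{\mathbf o}$ orthogonal to $\mathbf o$ has a uniformly random direction. Hence the analysis of [1] applies to every $A$ (see also [8]). The confidence interval has width proportional to $\tan\theta$, and the mean squared error is
$$\frac{1-\langle\mathbf o,\mathbf q\rangle^2}{D-1}\cdot V(A),\qquad V(A):=\mathbb E\tan^2\theta .$$
We call $V(A)$ the *variance factor*.

**Lattice Quantization.** For a full-rank lattice $\Lambda\subset\mathbb R^D$, let $m(\Lambda)$ be the mean squared distance to $\Lambda$ from a uniform point of $\mathbb R^D/\Lambda$. If $\Lambda=A\mathbb Z^D$, the rows $\mathbf w_1,\dots,\mathbf w_D$ of $A^{-1}$ form a basis of the dual lattice $\Lambda^*$. In terms of their Gram matrix $K$,
$$m(\Lambda)=m(K):=\mathbb E\min_{\mathbf x\in\mathbb Z^D}(\mathbf u-\mathbf x)^\top K^{-1}(\mathbf u-\mathbf x),$$
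where $\mathbf u$ is uniform on $[0,1)^D$.

The $i$th coordinate of a standard Gaussian vector in the basis $A$ has variance $K_{ii}$. Thus the diagonal of $K$ governs the number of bits that the coordinates need.

## 3 A Sharp Bound on the Rounding Error

Section 3.1 states the bound, Section 3.2 reduces it to one dimension, and Section 3.3 compares it with known values.

### 3.1 Bounding the Error with the Dual Vectors

**Theorem 3.1 (Rounding Error).** *For every positive definite $D\times D$ matrix $K$,*
$$m(K)\ \ge\ \frac1{12}\sum_{i=1}^D\frac1{K_{ii}} .$$
*Equality holds if and only if $K$ is diagonal.*

In words, among all bases whose coordinates have prescribed spreads, the orthogonal one has the smallest error, even if the others are allowed exact closest-point search.

Each term alone is an easy lower bound. The lattice lies on parallel hyperplanes at spacing $1/\|\mathbf w_i\|$, so the error along $\mathbf w_i$ has mean square at least $1/(12K_{ii})$. Adding these bounds directly loses a factor equal to the largest eigenvalue of the correlation matrix of $K$. The theorem says that they add with no loss.

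**Corollary 3.2 (Transference).** *Let $\lambda_1^*\le\dots\le\lambda_D^*$ be the successive minima of $\Lambda^*$. Then*
$$m(\Lambda)\ge\frac1{12}\sum_{i=1}^D(\lambda_i^*)^{-2},$$
*with equality if and only if $\Lambda$ has an orthogonal basis.*

### 3.2 Rounding One Coordinate at a Time

We release the integrality constraints one by one. Write the displacement to the nearest lattice point as a step $t$ along $\mathbf w_D$ plus a perpendicular part. The last constraint confines $t$ to a randomly shifted grid. The other constraints contribute a cost that is a complicated function of $t$, but it is stationary and independent of the shift. These two properties suffice.

**Lemma 3.3 (One Coordinate).** *Let $f:\mathbb R^d\to\mathbb R$ be continuous and $\mathbb Z^d$-periodic, let $\mathbf b\in\mathbb R^d$, and let $L>0$. Let $\mathbf v$ and $\sigma$ be independent and uniform on $[0,1)^d$ and $[0,L)$, respectively. Then*
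$$\mathbb E\min_{t\in\sigma+L\mathbb Z}\big[t^2+f(\mathbf v-t\mathbf b)\big]\ \ge\ \mathbb E\min_{t\in\mathbb R}\big[t^2+f(\mathbf v-t\mathbf b)\big]+\frac{L^2}{12}.$$

The proof slides the input along a line. The minimizer moves monotonically, and its average cost is a convex quadratic functional of the *inverse* of this monotone map. Averaging the inverse over $\sigma$ gives a solution of the unconstrained problem, and the variance removed by averaging is at least $L^2/12$. Appendix A gives the details, and Appendix B derives Theorem 3.1 and Corollary 3.2.

### 3.3 Checking the Bound on Classical Lattices

Table 2 compares Corollary 3.2 with exact values from [3, Chapter 21]. For $\mathsf A_n$ and $\mathsf D_n$, the gap stays bounded as $n$ grows.

**Table 2: Exact second moments and the lower bound.**

| Lattice | $m(\Lambda)$ | Corollary 3.2 |
|---|---|---|
| $\mathbb Z^n$ | $n/12$ | $n/12$ |
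| $\mathsf A_n$ | $\frac n{12}+\frac n{6(n+1)}$ | $(n+1)/12$ |
| $\mathsf D_n$, $n\ge4$ | $\frac n{12}+\frac1{2(n+1)}$ | $n/12$ |
| $\mathsf E_8$ | $929/1620$ | $1/3$ |

## 4 The Bound Applied to RaBitQ

### 4.1 Quantizing the Data Vectors with a General Matrix

**Theorem 4.1 (No Lattice Gain).** *There are absolute constants $c$ and $\ell_0$ with the following property. Let $B\le(\ln D)^2$, and put*
$$\ell=\ln\min(D,4^B),\qquad V_0=\frac{2\ell}{3\cdot4^B}.$$
*If $\ell\ge\ell_0$, then every nonzero $A\in\mathbb R^{D\times D}$ satisfies*
$$\mathbb P\big\{\tan^2\theta\ge(1-c\,\ell^{-1/4})V_0\big\}\ge1-c/\ell, \tag{1}$$
*while*
$$V(I)\le(1+c\,\ell^{-1/4})V_0 . \tag{2}$$
*In particular, $\inf_AV(A)=(1-O(\ell^{-1/4}))\,V(I)$.*

The value $V_0$ has two sources. The grid must extend about $\sqrt{2\ell}$ standard deviations on each side, which forces a step of $2\sqrt{2\ell}/N$. Rounding then costs one twelfth of the squared step. The theorem shows that a change of matrix reduces neither cost. Since (1) holds with high probability, it also covers the confidence intervals used for re-ranking.

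Theorem 3.1 does not apply directly, because the grid is finite, each data vector chooses its own scale, and $A$ may be singular or badly conditioned. Appendix C shows that a useful matrix has only a small fraction of extreme singular values, and that these directions and the scale give the encoder too few choices to matter.

### 4.2 Rounding the Query Vector Jointly

We now take the original one-bit codes $\bar{\mathbf x}_1,\dots,\bar{\mathbf x}_n\in\{\pm1/\sqrt D\}^D$ that a query will scan. RaBitQ rounds the coordinates of the transformed query $\mathbf q'$ independently. As the codes are known, one could choose the rounded vector $\bar{\mathbf q}$ so that its errors cancel on them. The mean squared error over the codes is
$$\frac1D(\mathbf q'-\bar{\mathbf q})^\top\Sigma\,(\mathbf q'-\bar{\mathbf q}),\qquad \Sigma:=\frac Dn\sum_{k=1}^n\bar{\mathbf x}_k\bar{\mathbf x}_k^\top,$$
where $\Sigma$ has unit diagonal.

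Let $\bar{\mathbf q}$ range over the shifted grid $\Delta(\mathbb Z^D-\mathbf u)$, with $\mathbf u$ uniform on $[0,1)^D$. This is the subtractive form of the randomization in [1]. The shift can be drawn in the index phase and $\langle\bar{\mathbf x}_k,\mathbf u\rangle$ stored, so the scan remains an integer inner product.

Rounding each coordinate to the nearest grid value has expected error $\Delta^2/12$. Write the infimum over all rounding rules as $(1-\eta)\Delta^2/12$. Let
$$R_i^2:=1-\min\{\mathbf a^\top\Sigma\mathbf a:a_i=1\}$$
be the fraction of the second moment of bit $i$ explained by linear regression on the other bits.

**Theorem 4.2 (Joint Rounding).** *For every set of codes,*
$$\eta\le\frac1D\sum_{i=1}^DR_i^2 .$$
*If $J=\Sigma-I$ has operator norm $\kappa<1$, then*
$$(1-17\kappa)\frac{\|J\|_F^2}D\ \le\ \eta\ \le\ \frac1{1-\kappa}\cdot\frac{\|J\|_F^2}D .$$
*The lower bound is achieved by the following rule: round each coordinate to the nearest grid value, let $\Delta\mathbf e$ be the residual, and add $\Delta\cdot\mathrm{round}(\Sigma\mathbf e)$.*

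The proof is in Appendix D. The upper bounds on $\eta$ remain valid if the integers are confined to a range, whereas the stated rule assumes that its correction fits in the range.

The theorem has three consequences.

1. Theorem 3.1 is exact to second order at the cubic lattice, uniformly in $D$.
2. For independent uniform codes, $\mathbb E\eta\le(D-1)/n$. Indeed, $nR_i^2$ is then the squared projection of a random sign vector on an independent subspace of dimension at most $D-1$.
3. Sequential error feedback [13, 14] saves the analogue of $\frac1D\sum_iR_i^2$ in which each bit is regressed only on those before it in a fixed order. This equals $(\frac12+O(\kappa))\|J\|_F^2/D$ as $\kappa\to0$, which is half of the optimum.

## 5 Related Work

**Quantization after a Random Rotation.** RaBitQ and its extension use an optimal number of bits up to constant factors [1, 2]. EDEN [9], TurboQuant [10], block-sphere quantization [8] and E8Q [7] use non-uniform levels or multi-dimensional codebooks. Those codebooks are not presented as square linear images of an integer grid. Theorem 4.1 shows that at high rates, a constant-factor gain requires leaving that class.

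**Non-Orthogonal Transforms.** It is classical that a non-orthogonal transform followed by coordinatewise rounding gives badly shaped cells [11]. That argument does not cover an encoder that searches for the best code. Balu, Furon and Jégou [12] use such an encoder for sign codes in a frame, maximizing the same cosine as in Section 2, and evaluate it empirically. Our lower bounds allow the optimal encoder.

**Second Moments of Lattices.** Most work compares lattices of equal determinant [3, 4, 15]. The standard lower bound is Zador's [5], and Liu [16] recently gave one that uses the number of facets of the Voronoi cell. Volume bounds can also be summed along chains of sublattices, up to constant factors [17]. Banaszczyk's transference theorems [18] bound distances to a lattice from above in terms of its dual. Magazinov [19] proved that $m(\Lambda)$ is at least a third of the squared covering radius. Together with the elementary bound $1/(2\lambda_1^*)$ on that radius, this gives the first term of Corollary 3.2. We are not aware of an earlier proof of the full sum with the constant $1/12$.

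**Adaptive Rounding.** The objective in Section 4.2 is also that of weight quantizers such as GPTQ [14], whose sequential rule is a form of Babai's algorithm [13]. Ordentlich and Polyanskiy [6] bound its optimum from below by volume. At $\Sigma=I$, that bound leaves room for a 30% gain, whereas ours is exact there and identifies the leading correction nearby.

## 6 Conclusion

The mean squared distance to a lattice is at least the sum of the one-dimensional errors along any dual basis. As a result, the orthogonal matrix in multi-bit RaBitQ is asymptotically optimal among all square matrices, and joint rounding of the query helps only to the extent that the stored bits predict one another.

Theorems 3.1 and 4.2 hold in every dimension. Theorem 4.1 is asymptotic and gives no numerical guarantee for a small fixed $B$. We have not determined whether orthogonal matrices are exactly optimal in that case, including $B=1$.

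## References

[1] J. Gao and C. Long. RaBitQ: Quantizing high-dimensional vectors with a theoretical error bound for approximate nearest neighbor search. SIGMOD 2024. arXiv:2405.12497.

[2] J. Gao, Y. Gou, Y. Xu, Y. Yang, C. Long and R. C.-W. Wong. Practical and asymptotically optimal quantization of high-dimensional vectors in Euclidean space for approximate nearest neighbor search. SIGMOD 2025.

[3] J. H. Conway and N. J. A. Sloane. *Sphere Packings, Lattices and Groups*, 3rd ed. Springer, 1999.

[4] R. Zamir and M. Feder. On lattice quantization noise. *IEEE Trans. Inf. Theory* 42, 1996.

[5] P. Zador. Asymptotic quantization error of continuous signals and the quantization dimension. *IEEE Trans. Inf. Theory* 28, 1982.

[6] O. Ordentlich and Y. Polyanskiy. High-rate quantized matrix multiplication II. arXiv:2605.13768.

[7] S. Lu et al. E8Q: Near-optimal low-bit vector quantization leveraging E8 lattice geometry for fast vector search. arXiv:2612.06162.

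[8] H. Ann, J. Lee and M. Oh. Block-sphere vector quantization. arXiv:2605.19972.

[9] S. Vargaftik et al. EDEN: Communication-efficient and robust distributed mean estimation for federated learning. ICML 2022.

[10] A. Zandieh, M. Daliri, M. Hadian and V. Mirrokni. TurboQuant: Online vector quantization with near-optimal distortion rate. arXiv:2504.19874.

[11] V. K. Goyal. Theoretical foundations of transform coding. *IEEE Signal Process. Mag.* 18, 2001.

[12] R. Balu, T. Furon and H. Jégou. Beyond "project and sign" for cosine estimation with binary codes. ICASSP 2014.

[13] L. Babai. On Lovász' lattice reduction and the nearest lattice point problem. *Combinatorica* 6, 1986.

[14] E. Frantar, S. Ashkboos, T. Hoefler and D. Alistarh. GPTQ: Accurate post-training quantization for generative pre-trained transformers. ICLR 2023.

[15] E. Agrell and B. Allen. On the best lattice quantizers. arXiv:2202.09605.

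[16] T. Liu. Optimality of the $D_4$ lattice quantizer. arXiv:2611.00100.

[17] D. Dadush. On approximating the covering radius and finding dense lattice subspaces. STOC 2019.

[18] W. Banaszczyk. New bounds in some transference theorems in the geometry of numbers. *Math. Ann.* 296, 1993.

[19] A. Magazinov. A proof of a conjecture by Haviv, Lyubashevsky and Regev on the second moment of a lattice Voronoi cell. *Adv. Geom.* 20, 2020.

[20] M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

# Appendix

## A The Proof of Lemma 3.3

Fix $\mathbf v$ and put $Y(t)=f(\mathbf v-t\mathbf b)$. Let $M^2=L^2/4+2\sup|f|$. In this section, $O(1)$ depends only on $L$ and $\sup|f|$.

### A.1 The Cost of a Monotone Map

Call $S:\mathbb R\to\mathbb R$ *admissible* if it is nondecreasing, right-continuous and satisfies $|S(t)-t|\le M$. Its inverse $T(z)=\inf\{t:S(t)\ge z\}$ is characterized by
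$$T(z)\le t\iff z\le S(t).$$
For every $H>0$, we claim that
$$\int_0^H\big[(T(z)-z)^2+Y(T(z))\big]dz=\int_0^H(S(t)-t)^2dt+\int_{(0,H]}Y\,dS+O(1). \tag{3}$$

For the terms with $Y$, note that $T$ pushes Lebesgue measure forward to $dS$, and the preimage of $(0,H]$ is $(S(0),S(H)]$.

The equality of the quadratic terms is a classical identity of one-dimensional optimal transport. To verify it, let $\Omega$ be the set of $(z,t)$ for which exactly one of $z\le t$ and $z\le S(t)$ holds. Integrating $2|z-t|$ over the section of $\Omega$ at fixed $z$ gives $(T(z)-z)^2$. Integrating it over the section at fixed $t$ gives $(S(t)-t)^2$. Since $\Omega$ lies in the strip $|z-t|\le M$, the restrictions $0\le z\le H$ and $0\le t\le H$ give double integrals that differ by $O(1)$. This proves (3).

### A.2 Averaging over the Shift

Let $T_\sigma(z)$ be the smallest minimizer of $(t-z)^2+Y(t)$ over $t\in\sigma+L\mathbb Z$. Comparison with the nearest grid point gives $|T_\sigma(z)-z|\le M$. Adding the optimality conditions at $z$ and $z'$ gives
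$$(T_\sigma(z')-T_\sigma(z))(z'-z)\ge0,$$
so $T_\sigma$ is nondecreasing. It is left-continuous because we chose the smallest minimizer. Hence it is the inverse of the admissible function
$$S_\sigma(t)=\max\{z:T_\sigma(z)\le t\},$$
which is constant on each cell $[\sigma+kL,\sigma+(k+1)L)$.

The average $\bar S=\mathbb E_\sigma S_\sigma$ is also admissible, and $d\bar S=\mathbb E_\sigma\,dS_\sigma$.

Let $\phi_\sigma(t)$ be the midpoint of the cell containing $t$, minus $t$. For fixed $t$, it has mean $0$ and variance $L^2/12$. Expanding $\mathbb E_\sigma(S_\sigma-\bar S-\phi_\sigma)^2\ge0$ gives
$$\mathbb E_\sigma(S_\sigma(t)-t)^2\ge(\bar S(t)-t)^2+2\,\mathbb E_\sigma\big[(S_\sigma(t)-t)\phi_\sigma(t)\big]-\frac{L^2}{12}. \tag{4}$$
For fixed $\sigma$, the function $S_\sigma(t)-t-\phi_\sigma(t)$ is constant on each cell, and $\phi_\sigma$ integrates to zero there. Therefore
$$\int_0^H(S_\sigma(t)-t)\phi_\sigma(t)\,dt=\frac{HL^2}{12}+O(1). \tag{5}$$
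We obtain
$$\begin{aligned}
&\mathbb E_\sigma\int_0^H\min_{t\in\sigma+L\mathbb Z}\big[(t-z)^2+Y(t)\big]dz\\
&\quad\ge\int_0^H(\bar S(t)-t)^2dt+\int_{(0,H]}Y\,d\bar S+\frac{HL^2}{12}-O(1)\\
&\quad\ge\int_0^H\min_{t\in\mathbb R}\big[(t-z)^2+Y(t)\big]dz+\frac{HL^2}{12}-O(1),
\end{aligned}$$
where the first inequality uses (3) for $S_\sigma$ together with (4) and (5), and the second uses (3) for $\bar S$.

Now take the expectation over $\mathbf v$. The pair $(\mathbf v-z\mathbf b,\sigma-z)$, reduced modulo the periods, has the law of $(\mathbf v,\sigma)$. So the expected integrands in the first and last lines do not depend on $z$. Dividing by $H$ and letting $H\to\infty$ proves the lemma. ∎

## B The Proofs of Theorem 3.1 and Corollary 3.2

### B.1 The Inequality

For $D=1$, we have $m(K)=1/(12K_{11})$. For $D>1$, write $K=WW^\top$, where $W$ has rows $\mathbf w_i$. Let $W'$ consist of the first $D-1$ rows, and put
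$$K'=W'W'^\top,\qquad L=1/\|\mathbf w_D\|,\qquad \mathbf b=LW'\mathbf w_D.$$
The restriction of $W'$ to $\mathbf w_D^\perp$ is invertible, so
$$f(\mathbf v)=\min\{\|\mathbf r'\|^2:\mathbf r'\perp\mathbf w_D,\ W'\mathbf r'\in\mathbf v+\mathbb Z^{D-1}\}$$
is continuous and periodic. Write $\mathbf u=(\mathbf v,u_D)$ and decompose $\mathbf r=tL\mathbf w_D+\mathbf r'$. Then
$$\begin{aligned}
m(K)&=\mathbb E\min\{\|\mathbf r\|^2:W\mathbf r\in\mathbf u+\mathbb Z^D\}=\mathbb E\min_{t\in Lu_D+L\mathbb Z}\big[t^2+f(\mathbf v-t\mathbf b)\big],\\
m(K')&=\mathbb E\min\{\|\mathbf r\|^2:W'\mathbf r\in\mathbf v+\mathbb Z^{D-1}\}=\mathbb E\min_{t\in\mathbb R}\big[t^2+f(\mathbf v-t\mathbf b)\big],
\end{aligned}$$
where the second line uses that the shortest solution of $W'\mathbf r=\mathbf y$ has squared norm $\mathbf y^\top K'^{-1}\mathbf y$. Lemma 3.3 gives
$$m(K)\ge m(K')+\frac1{12K_{DD}}, \tag{6}$$
and the inequality follows by induction.

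### B.2 The Equality Case

Equality is clear for diagonal $K$. Since (6) can delete the indices in any order, it remains to prove strict inequality when $D=2$ and $K_{12}\neq0$. After reordering and changing a sign, write $K_{11}=a\le K_{22}=b$ and $K_{12}=-c<0$.

If $c>a/2$, replacing $\mathbf w_2$ by the shorter vector $\mathbf w_1+\mathbf w_2$ keeps the lattice and strictly increases the lower bound. So assume $c\le a/2$. Put
$$\delta=ab-c^2,\qquad \mathbf w_3=\mathbf w_1+\mathbf w_2,\qquad (p_1,p_2,p_3)=(b-c,\ a-c,\ c)/\delta.$$
Then $\|\mathbf r\|^2=\sum_ip_i\langle\mathbf w_i,\mathbf r\rangle^2$ for all $\mathbf r$, and $p_1p_2+p_1p_3+p_2p_3=1/\delta$.

Consider the hexagon $\sum_i[-\frac12,\frac12]\,p_i\mathbf w_i$. For a point $\mathbf y$ in it and a lattice vector $\mathbf r$,
$$\langle\mathbf y,\mathbf r\rangle\le\tfrac12\sum_ip_i|\langle\mathbf w_i,\mathbf r\rangle|\le\tfrac12\|\mathbf r\|^2,$$
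because the inner products $\langle\mathbf w_i,\mathbf r\rangle$ are integers. So the hexagon lies in the Voronoi cell. Both have area $\delta^{-1/2}$, so they coincide.

The hexagon is tiled by three parallelograms. For $\{i,j,k\}=\{1,2,3\}$, the one with sides $p_j\mathbf w_j$ and $p_k\mathbf w_k$ has center $\pm p_i\mathbf w_i/2$ and a fraction $\delta p_jp_k$ of the area. Summing their second moments with $\|\mathbf w_i\|^2=\delta(p_j+p_k)$ gives
$$12\,m(K)=p_1+p_2+p_3+\delta p_1p_2p_3=\frac1a+\frac1b+\frac{c^3\,(2ab-(a+b)c)}{ab\,\delta^2}.$$
The last term is positive. ∎

### B.3 The Corollary

Choose linearly independent $\mathbf w_i\in\Lambda^*$ of lengths $\lambda_i^*$. The dual $\Lambda'$ of the lattice they generate contains $\Lambda$. Hence $m(\Lambda)\ge m(\Lambda')$, strictly unless $\Lambda=\Lambda'$. Theorem 3.1 for $\Lambda'$ gives the inequality and shows that equality forces an orthogonal basis. The converse is immediate. ∎

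## C The Proof of Theorem 4.1

Put $Q=\min(D,N^2)=e^\ell$ and $\epsilon=\ell^{-1/4}$. Throughout, $\ell$ is sufficiently large and $C$ denotes absolute constants. The hypotheses give
$$D\ge e^\ell,\qquad e^{\ell/2}\le N\le e^{\ell^2}.$$
Also, $Q^\epsilon$ exceeds every fixed power of $\ell$.

Let $\mathbf g$ be standard Gaussian in $\mathbb R^D$ and take $P^{-1}\mathbf o=\mathbf g/\|\mathbf g\|$. Then
$$\|\mathbf g\|\sin\theta=\min_{\lambda\ge0,\ \mathbf x\in\mathcal G}\|\mathbf g-\lambda A\mathbf x\|. \tag{7}$$

We use three standard facts.

**(F1)** If $F$ is $L$-Lipschitz, then $\mathrm{Var}\,F(\mathbf g)\le L^2$, and each one-sided deviation of size $a$ from the mean has probability at most $e^{-a^2/(2L^2)}$ [20]. The same holds for a uniform point of $[0,1]^D$, which is a 1-Lipschitz image of $\mathbf g$.

**(F2)** A Gaussian vector with covariance at least $vI$, where $v\ge1$, has density at most $(1+3e^{-2\pi^2v})^D$ modulo $\mathbb Z^D$. For covariance $vI$ this follows from the Fourier series, and a further convolution cannot raise the maximum.

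**(F3)** Let $z_i$ be jointly Gaussian standard variables with correlation matrix $\rho$, and let $\psi$ be bounded and measurable. Then the covariance matrix of $(\psi(z_i))_i$ is at most $\|\rho\|\,\mathrm{Var}(\psi(z_1))\,I$. Indeed, the Hermite expansion writes it as a nonnegative combination of the entrywise powers $\rho^{\circ k}$, $k\ge1$, with total weight $\mathrm{Var}(\psi(z_1))$. Each power is at most $\|\rho\|I$ by the Schur product theorem.

Sections C.1 to C.4 prove (1). By the polar decomposition, we may take $A$ symmetric with eigenvalues $a_1\ge\dots\ge a_D\ge0$. Let $j_0=\lceil D/2\rceil$, and let $\Pi$ project on the eigenvectors with index at least $j_0$.

Call a pair $(\lambda,\mathbf x)$ *close* if
$$\|\mathbf g-\lambda A\mathbf x\|\le(1-18\epsilon)\,r_0,\qquad r_0:=\sqrt{DV_0}=\sqrt{2\ell D/3}\,/N.$$
Let $\mathcal E$ be the event that a close pair exists, $\|\mathbf g\|^2\le(1+\epsilon)D$, and $\|\Pi\mathbf g\|\ge\sqrt D/2$. The last two conditions fail with probability $O(1/\ell)$. By (7), it suffices to prove $\mathbb P(\mathcal E)=O(1/\ell)$.

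### C.1 Locating the Scale

On $\mathcal E$, a close pair satisfies
$$\sqrt D/2\le\|\Pi\mathbf g\|\le\lambda a_{j_0}N\sqrt D/2+\sqrt D/4.$$
If $a_{j_0}=0$, then $\mathcal E$ is empty. Otherwise, rescale $A$ so that $a_{j_0}=1/N$. Then $\lambda\ge1/2$.

Fix $\lambda_0>0$. Let $M$ have the eigenvectors of $A$ and the eigenvalues
$$\mu_j=\min\{1,\max\{1/N,\lambda_0a_j\}\}.$$
On $\mathcal E$, a close pair with $\lambda\ge\lambda_0$ has
$$\|M\mathbf x\|^2\le\|\mathbf x\|^2/N^2+\|\lambda A\mathbf x\|^2\le10D.$$
The unit cubes centered at grid points with this property lie in the ellipsoid $\|M\mathbf y\|\le4\sqrt D$. So there are at most $C^D/\det M$ such points.

For a close pair on $\mathcal E$, the sine of the angle between $\mathbf g$ and $A\mathbf x$ is at most $2\sqrt\ell/N$. For fixed $\mathbf x$, this has probability at most $(C\sqrt\ell/N)^{D-1}$. Since $N\le2^D$, the union bound gives
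$$\mathbb P\{\mathcal E\text{ holds with some }\lambda\ge\lambda_0\}\le(C\sqrt\ell)^D\prod_j(N\mu_j)^{-1}. \tag{8}$$
Every factor $N\mu_j$ is at least 1. We apply (8) twice.

First, take $\lambda_0=\ell^2$. At least $D/2$ factors $N\mu_j$ are at least $\ell^2$, so (8) is at most $(C/\sqrt\ell)^D$. We may therefore restrict attention to
$$1/2\le\lambda\le\ell^2.$$

Second, take $\lambda_0=1/2$. Let $U_0$ be the span of the eigenvectors with $a_j>N^{-1/2}$. Each of them has $N\mu_j\ge\sqrt N/2\ge e^{\ell/5}$. If $\dim U_0>5D(\ln\ell)/\ell$, then $\mathbb P(\mathcal E)\le(C/\sqrt\ell)^D$ and we are done. So assume
$$\dim U_0\le5D(\ln\ell)/\ell. \tag{9}$$

### C.2 Inverting the Matrix

Put $\tau=(N\ell)^{-2}$ and $W=(A+\tau I)^{-1}$. For a close pair, let $\mathbf r=\mathbf g-\lambda(A+\tau I)\mathbf x$. Since $\lambda\tau\|\mathbf x\|\le\sqrt D/(2N)\le\epsilon r_0$, we have
$$W\mathbf g=\lambda\mathbf x+W\mathbf r,\qquad\|\mathbf r\|\le(1-17\epsilon)\,r_0. \tag{10}$$
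In particular,
$$\|W\mathbf g\|\le\lambda\|\mathbf x\|+\|\mathbf r\|/\tau\le\ell^3N\sqrt D. \tag{11}$$

For every $\alpha>0$, Markov's inequality gives
$$\mathbb P\{\|W\mathbf g\|\le\alpha\|W\|_F\}\le\sqrt e\ \mathbb E\exp\Big(-\frac{\|W\mathbf g\|^2}{2\alpha^2\|W\|_F^2}\Big)=\sqrt e\,\det\Big(I+\frac{W^2}{\alpha^2\|W\|_F^2}\Big)^{-1/2}\le\sqrt e\,\alpha .$$
So (11) has probability $O(1/\ell)$, and we are done, unless
$$\|W\|_F\le\ell^4N\sqrt D. \tag{12}$$

Assume (12). Let $U_2$ be the span of the eigenvectors of $W$ with eigenvalue above $\ell^6N$. Then $\dim U_2\le D/\ell^4$. Let $\Pi_2$ project on $U_2$, and put $W_2=W\Pi_2$ and $W_1=W-W_2$.

### C.3 The Range of the Coordinates

Let $s_i$ be the norm of row $i$ of $W_1$, and let $\mathcal I$ index the $\lceil\epsilon D\rceil$ largest of these norms. Put
$$t=\sqrt{2(1-\epsilon)\ell},\qquad s=\max\Big\{\min_{i\in\mathcal I}s_i,\ \frac N{4t}\Big\}.$$
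At least $(1-\epsilon)D$ indices have $s_i\le s$. We claim that, outside an event of probability $O(1/\ell)$, every close pair under consideration satisfies
$$st\le(1+\epsilon)\lambda N/2. \tag{13}$$

If $s=N/(4t)$, this follows from $\lambda\ge1/2$. Otherwise $s_i\ge s$ on $\mathcal I$. The standard Gaussian variables $z_i=(W_1\mathbf g)_i/s_i$, $i\in\mathcal I$, then have a correlation matrix of norm at most $\ell^{12}N^2/s^2\le\ell^{14}$.

Define a test vector by $\xi_i=\mathrm{sign}(z_i)\mathbf 1\{|z_i|>t\}$ on $\mathcal I$ and $\xi_i=0$ elsewhere. Let $p=\mathbb P\{|z_i|>t\}$. The Gaussian tail estimate gives $pQ\ge Q^\epsilon/\ell$.

The count $\|\boldsymbol\xi\|_1$ has mean $p|\mathcal I|\ge\epsilon pQ$. By (F3), its variance is at most $\ell^{14}p|\mathcal I|$. So Chebyshev's inequality gives
$$\|\boldsymbol\xi\|_1\ge\epsilon pD/2$$
except with probability $O(1/\ell)$.

Since $\mathbb E\boldsymbol\xi=0$, (F3) and (12) give $\mathbb E\|W\boldsymbol\xi\|^2\le\ell^{22}pN^2D$. Since $\boldsymbol\xi$ is independent of $\Pi_2\mathbf g$, we also have
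$$\mathbb E\langle\boldsymbol\xi,W_2\mathbf g\rangle^2=\mathbb E\|W_2\boldsymbol\xi\|^2\le\mathbb E\|W\boldsymbol\xi\|^2 .$$
Thus, except with probability $2/\ell^2$, both $\|W\boldsymbol\xi\|$ and $|\langle\boldsymbol\xi,W_2\mathbf g\rangle|$ are at most $\ell^{12}N\sqrt{pD}$. Then
$$\begin{aligned}
st\,\|\boldsymbol\xi\|_1\le\langle\boldsymbol\xi,W_1\mathbf g\rangle&=\lambda\langle\boldsymbol\xi,\mathbf x\rangle+\langle W\boldsymbol\xi,\mathbf r\rangle-\langle\boldsymbol\xi,W_2\mathbf g\rangle\\
&\le\frac{\lambda N}2\|\boldsymbol\xi\|_1+\ell^{12}N\sqrt{pD}\,(\|\mathbf r\|+1),
\end{aligned}$$
where the equality is (10). Using $\|\mathbf r\|+1\le2\sqrt{\ell D/Q}$ and dividing by $\|\boldsymbol\xi\|_1$, we get
$$st\le\frac{\lambda N}2+\frac{4\ell^{13}N}{\epsilon\sqrt{pQ}}\le\frac{\lambda N}2+\frac{\epsilon N}4 .$$
Since $\lambda\ge1/2$, this proves (13).

### C.4 The Rounding Error

Let $K=W_1^2+\epsilon s^2I$, and define
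$$F(\mathbf z)=\min_{\mathbf x\in(\mathbb Z+1/2)^D}\|K^{-1/2}(\mathbf z-\mathbf x)\|.$$
This function is $\mathbb Z^D$-periodic and $1/(s\sqrt\epsilon)$-Lipschitz. For uniform $\mathbf u$, Theorem 3.1 gives
$$\mathbb EF(\mathbf u)^2\ge\frac1{12}\sum_i\frac1{s_i^2+\epsilon s^2}\ge\frac{(1-\epsilon)D}{12(1+\epsilon)s^2}.$$
The variance bound in (F1) then gives $\mathbb EF(\mathbf u)\ge(12^{-1/2}-\epsilon)\sqrt D/s$. By the tail bound in (F1), the periodic set
$$\mathcal Z=\{\mathbf z:F(\mathbf z)<(12^{-1/2}-2\epsilon)\sqrt D/s\}$$
occupies a fraction at most $e^{-\epsilon^3D/2}$ of the torus.

Projecting (10) on $U_2^\perp$ gives
$$W_1\mathbf g/\lambda+\Pi_2\mathbf x-\mathbf x=W_1\mathbf r/\lambda.$$
Since $\|K^{-1/2}W_1\|\le1$, it follows that
$$\|\mathbf r\|\ge\lambda F(W_1\mathbf g/\lambda+\Pi_2\mathbf x). \tag{14}$$
We bound the right side for all close pairs at once.

Let $\boldsymbol\zeta$ be an independent centered Gaussian vector on $U_0+U_2$ with variance $\ln\ell$ in each direction. By (9), $\mathbb E\|\boldsymbol\zeta\|^2\le6D(\ln\ell)^2/\ell$. So (F1) gives $\|\boldsymbol\zeta\|\le\epsilon^{3/2}\sqrt D$ except with probability $O(1/\ell)$.

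On the orthogonal complement of $U_0+U_2$, the eigenvalues of $W_1$ are at least $\sqrt N/2$. Hence, for fixed $\beta\in[\ell^{-2},2]$ and fixed $\mathbf y$, the vector $\beta W_1\mathbf g+\mathbf y+\boldsymbol\zeta$ has covariance at least $(\ln\ell)I$. By (F2),
$$\mathbb P\{\beta W_1\mathbf g+\mathbf y+\boldsymbol\zeta\in\mathcal Z\}\le e^{D/\ell-\epsilon^3D/2}. \tag{15}$$

Let $\beta$ range over a net of $[\ell^{-2},2]$ with mesh $1/(\ell^4N)$. Let $\mathbf y$ range over a $(\sqrt D/\ell)$-net of the ball of radius $N\sqrt D$ in $U_2$. Since $\ln N\le\ell^2$, the nets can be chosen so that the number of pairs is at most
$$3\ell^4N\,(3N\ell)^{D/\ell^4}\le e^{D/\ell}.$$
As $\epsilon^3=\ell^{-3/4}$, the union bound shows that, except with probability $O(1/\ell)$, the event in (15) occurs for no pair in the nets.

By (11), the argument of $F$ in (14) is within $2\sqrt D/\ell+\|\boldsymbol\zeta\|\le2\epsilon^{3/2}\sqrt D$ of one of the vectors $\beta W_1\mathbf g+\mathbf y+\boldsymbol\zeta$. Therefore
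$$\|\mathbf r\|\ge\frac\lambda s\,(12^{-1/2}-4\epsilon)\sqrt D\ge\frac{2t}{(1+\epsilon)N}(12^{-1/2}-4\epsilon)\sqrt D\ge(1-16\epsilon)\,r_0,$$
where the first inequality uses (14) and the Lipschitz bound, and the second uses (13). This contradicts (10). So $\mathcal E$ is contained in the exceptional events, whose total probability is $O(1/\ell)$. This proves (1).

### C.5 The Orthogonal Case

Put $b=\sqrt{2(1+\epsilon)\ell}$ and $h=2b/N$. By (F2) in dimension one, rounding a coordinate of $\mathbf g$ to $h(\mathbb Z+\frac12)$ has mean squared error at most
$$(1+1/\ell)\,h^2/12=(1+O(\epsilon))V_0.$$
The rounded value is available in the finite grid whenever $|g_i|\le b$. Also,
$$\mathbb E\big[g_i^2\mathbf 1\{|g_i|>b\}\big]\le Cb\,Q^{-1-\epsilon}\le1/Q.$$

If $Q=N^2$, send each coordinate outside $[-b,b]$ to the nearest end of the grid. This adds at most $D/N^2$ to the expected squared error.

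If $Q=D$, use the step $2\|\mathbf g\|_\infty/N$ whenever $\|\mathbf g\|_\infty>b$. This adds at most
$$\frac D{N^2}\,\mathbb E\big[\|\mathbf g\|_\infty^2\mathbf 1\{\|\mathbf g\|_\infty>b\}\big]\le\frac D{N^2}.$$

Since $\theta$ is independent of $\|\mathbf g\|$, (7) gives $\mathbb E\sin^2\theta\le(1+O(\epsilon))V_0$ in both cases.

Finally, $\sin\theta$ is a 1-Lipschitz function on the sphere. Spherical concentration [20] gives $\mathbb P\{\sin^2\theta>1/\ell\}\le2e^{-D/(C\ell)}$. The grid contains $\{\pm\frac12\}^D$, so $\tan^2\theta\le D$ always. Hence
$$V(I)\le\frac{\mathbb E\sin^2\theta}{1-1/\ell}+2De^{-D/(C\ell)}\le(1+O(\epsilon))V_0,$$
which is (2). ∎

## D The Proof of Theorem 4.2

### D.1 The Upper Bounds on the Gain

The vector $\mathbf q'/\Delta+\mathbf u$ is uniform modulo $\mathbb Z^D$. Hence
$$\frac{(1-\eta)D}{12}=\mathbb E\inf_{\mathbf x\in\mathbb Z^D}(\mathbf e-\mathbf x)^\top\Sigma(\mathbf e-\mathbf x),$$
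where $\mathbf e$ is uniform on $[-\frac12,\frac12)^D$.

For $\gamma>0$, apply Theorem 3.1 to $K=(\Sigma+\gamma I)^{-1}$. We have
$$1/K_{ii}=\min\{\mathbf a^\top(\Sigma+\gamma I)\mathbf a:a_i=1\}\ge1-R_i^2.$$
Letting $\gamma\downarrow0$ and using monotone convergence gives $\eta\le\frac1D\sum_iR_i^2$.

Now suppose $\kappa<1$. Let $\Sigma_{-i}$ be $\Sigma$ without row and column $i$, and let $\mathbf j_i$ be column $i$ of $J$ without its zero diagonal entry. Then
$$R_i^2=\mathbf j_i^\top\Sigma_{-i}^{-1}\mathbf j_i\le\|\mathbf j_i\|^2/(1-\kappa).$$
Summing over $i$ gives the second upper bound.

### D.2 The Rounding Rule

Let $\mathbf x=\mathrm{round}(\Sigma\mathbf e)$. Then
$$(\mathbf e-\mathbf x)^\top\Sigma(\mathbf e-\mathbf x)=\mathbf e^\top\Sigma\mathbf e+\|\Sigma\mathbf e-\mathbf x\|^2-\|\Sigma\mathbf e\|^2+\mathbf x^\top J\mathbf x .$$
Each coordinate of $\Sigma\mathbf e$ is uniform modulo 1, because $\Sigma_{ii}=1$. So the first three terms have total expectation
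$$\frac D{12}+\frac D{12}-\frac{D+\|J\|_F^2}{12}=\frac{D-\|J\|_F^2}{12}.$$

For the last term, fix $i\ne j$ and condition on the coordinates of $\mathbf e$ other than $e_i$ and $e_j$. Write
$$x_i=\mathrm{round}(e_i+J_{ij}e_j+a),\qquad x_j=\mathrm{round}(e_j+J_{ij}e_i+b),$$
and put $y_i=\mathrm{round}(e_i+a)$ and $y_j=\mathrm{round}(e_j+b)$. Randomized rounding is unbiased and preserves the sign, so $\mathbb Ey_i=a$ and $\mathbb E|y_i|=|a|$, and likewise for $y_j$. We estimate the parts of $\mathbb E\,x_ix_j$.

- By independence, $\mathbb E\,y_iy_j=ab$.
- Averaging over $e_i$ first gives $|\mathbb E(x_i-y_i)y_j|=|J_{ij}\,\mathbb E\,e_jy_j|\le|J_{ij}||b|/2$. The symmetric term is at most $|J_{ij}||a|/2$ in absolute value.
- The product $(x_i-y_i)(x_j-y_j)$ has absolute value at most 1. It vanishes unless both $e_i+a$ and $e_j+b$ are within $|J_{ij}|/2$ of $\mathbb Z+\frac12$, which has probability $J_{ij}^2$.

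Over the remaining coordinates, $\mathbb E\,ab=(J^2)_{ij}/12$ and $\mathbb E|a|,\mathbb E|b|\le\kappa/\sqrt{12}$. Since $|J_{ij}|\le\kappa$,
$$\mathbb E\,\mathbf x^\top J\mathbf x\le\frac{\mathrm{tr}\,J^3}{12}+\Big(\frac1{\sqrt{12}}+1\Big)\kappa\|J\|_F^2\le\frac{17}{12}\,\kappa\|J\|_F^2 .$$
Thus the rule saves at least the fraction $(1-17\kappa)\|J\|_F^2/D$. ∎
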